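# How Many Generic Random Factors Make the Expected Recourse Function Twice Differentiable?

Claude

*Autonomous unpublished manuscript*

The optimal value of a concave program is a concave function of its $m$ parameters, and it usually has kinks. We first estimate how the integrals of such a function over parallel $s$-dimensional planes depend on the plane.

We then treat two-stage programs with complete recourse in which $s$ random factors, with a smooth compactly supported density, act through an $m\times s$ matrix. For $s\ge4000$, the expected recourse function is of class $C^2$ for every concave program and almost every matrix if and only if $m\le s(s-1)$. For every $m\ge3$, the least sufficient number of factors lies between $\sqrt m$ and $\lceil\sqrt{8m}\rceil$. For large $s$ we also find the exact threshold for each higher derivative. A program with one variable and two constraints proves necessity.

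## I. Introduction

A two-stage program maximizes the mean of the optimal value $\varphi$ of a parametric problem. Kall [12], in the linear case, and Kaňková [13, Theorem 7], in the concave nonlinear case, proved that this mean is differentiable when the random parameter has a density in the whole parameter space $\mathbb R^m$. That hypothesis excludes factor models, in which the mean is
$$\Phi_B(y)=\mathsf E\,\varphi(y+B\xi),\qquad \xi\in\mathbb R^s,\quad s<m .$$
No fixed $B$ works for all programs, since a kink may be parallel to its range. We therefore fix the program and ask what holds for almost every $B$.

Let $\varphi$ be finite and concave, and let $\xi$ have a smooth compactly supported density. We show that the governing exponent is
$$\gamma_*=\frac{s^2}{m+s-1}.$$
For each $k\ge1$ and all $s\ge s_0(k)$, the function $\Phi_B$ is of class $C^{k+1}$ for every $\varphi$ and almost every $B$ **if and only if $\gamma_*>k$**. One may take $s_0(1)=4000$, and for $k=1$ the condition reads $m\le s(s-1)$. In this range one more factor gives $C^2$ for every locally Lipschitz $\varphi$. For $s<4000$ we do not determine the exact threshold.

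Smoothing by partial integration has been studied for linear recourse in [9], and its failure for curved kinks in [8]. The closest general results come from harmonic analysis. Bourgain's theorem on plane integrals [2], applied to the set where $\varphi$ is not differentiable, gives one derivative with about $\log_2m$ factors. The Sobolev argument of Falconer [7] and Peres and Schlag [15], applied to the Hessian measure of $\varphi$, gives two derivatives when $s>(m+1)/2$. Hong, Liang and Shen [10], [11] improve these projection theorems by means of Kakeya estimates. Their optimal threshold concerns interior points of projected sets.

We borrow the $L^2$ smoothing of [7], the multilinear argument of Drury [6], Bourgain's induction [2] and Wolff's two-ends reduction [17]. Passing from a plane to its subplanes appears over finite fields in [5], and Lemma 6 is in the spirit of [14]. The new step is to find three cubes in general position on each bad plane and to combine subplanes through them with balanced weights. The closing example is modelled on Whitney's construction [16].

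## II. Deterministic Models

### 1. FORMULATION OF THE PROBLEM

Consider
$$\varphi(y)=\sup\{F(x,y):x\in X,\ F_i(x,y)\ge0\text{ for all }i\},\qquad y\in\mathbb R^m,\tag{1}$$
and suppose that $\varphi$ is finite. If $X$ is convex and $F,F_i$ are concave, then $\varphi$ is concave [13, Theorem 3].

In Part II, $\varphi$ is any function with Lipschitz constant at most 1. We put $a=1$ if it is assumed concave, and $a=0$ otherwise. A function with Lipschitz constant $L$ on a closed ball $D$ extends to $\mathbb R^m$ by
$$y\mapsto\sup_{y'\in D}\,(\varphi(y')-L|y-y'|),\tag{2}$$
which preserves $L$ and concavity.

Write $d=m-s\ge1$ and $y=(t,z)\in\mathbb R^s\times\mathbb R^d$. Planes are graphs $t\mapsto z+At$, where $A$ is a $d\times s$ matrix. A *kernel* is a function $\psi=\Delta^{s+1}\psi_0$ with $\psi_0\in C_c^\infty(\mathbb R^d)$. Given a kernel, a continuous $\chi:\mathbb R^s\to[-1,1]$ and $0<\delta\le1$, put
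$$f(t,z)=\delta^{-1}\chi(t)\int\varphi(t,z-\delta v)\psi(v)\,dv .$$
Fix $R\ge1$ and a unit lattice cube $I\subset[-R,R]^s$, and let
$$M_\delta(A)=\max_{|z|\le R}\Big|\int_If(t,z+At)\,dt\Big| .$$
We seek exponents $\gamma$ such that, for all $R$ and $\psi$,
$$\int_{|A|\le R}M_\delta(A)\,dA\le C\delta^\gamma.\tag{3}$$
Positive constants $C,c$ may depend on the dimensions, $R$, $\psi$ and the chosen exponents, but never on $\varphi,\chi,\delta$. Note that $|f|\le C$ and $|\nabla_zf|\le C/\delta$. Lebesgue measure is denoted by $\operatorname{mes}$, and orthogonal projection onto $U$ by $P_U$.

### 2. SOME AUXILIARY ASSERTIONS

**Definition 1.** $\omega(y,r)$ is the least Lipschitz constant of $\varphi-L$ on the ball of centre $y$ and radius $r$, taken over all affine $L$. Thus $\omega\le1$.

**Lemma 1.** In every dimension, $\int_{|y|\le R}\omega(y,r)\,dy\le Cr^a$.

**Proof.** Only the case $a=1$, $r<1$ needs proof. Assume $\varphi(0)=0$, and let $L$ be an affine majorant touching $\varphi$ at $y$. The function $L-\varphi$ is convex and nonnegative. So $r\omega(y,r)$ is at most its maximum on the ball of radius $2r$, which is at most $C$ times its mean on the ball of radius $3r$. Hence
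$$\omega(y,r)\le Cr^{-1}(\varphi-\varphi*u)(y),$$
where $u$ is the uniform density on the ball of radius $3r$ about 0. Integrate against a fixed smooth cutoff $\phi\ge0$, move the convolution to $\phi$, and use $|\phi-\phi*u|\le Cr^2$. □

**Lemma 2.** Let $U\subset\mathbb R^s$ be a subspace of dimension $j\ge1$, let $|t_0|\le R$, and let $Q\subset[-R,R]^s$ be a cube. For linear $A':U\to\mathbb R^d$ put
$$T(z,A')=\int_U1_Q(t_0+u)f(t_0+u,z+A'u)\,du .$$
Then $\int_{|A'|\le R}\int_{|z|\le R}T^2\,dz\,dA'\le C\delta^{j+a}$.

**Proof.** We have $f=(\delta^2\Delta_z)^sf_0$, where $f_0$ is built from $\Delta\psi_0$ in place of $\psi$. The derivatives of $\Delta\psi_0$ annihilate affine functions. Hence $\delta^i|\nabla_z^if_0(t,z)|$ is at most $C$ times the modulus $\omega(z,C\delta)$ of the function $\varphi(t,\cdot)$.

Replace $f$ by $g=(\delta^2\Delta_z)^s(\phi f_0)$, where $\phi(z)$ is a smooth cutoff so wide that $T$ is unchanged on the domain of integration. By Lemma 1, the squared $L^2$ norms of $\phi f_0(t,\cdot)$ and $g(t,\cdot)$ are at most $C\delta^a$. Since $x^{4s-j}\le1+x^{4s}$ for $x\ge0$, the Fourier transform of $g$ in $z$ satisfies
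$$\int|\hat g(t,\zeta)|^2|\zeta|^{-j}d\zeta\le C\delta^{j+a}.$$

Now $\hat T(\zeta,A')$ is the Fourier transform of $u\mapsto1_Q(t_0+u)\hat g(t_0+u,\zeta)$ at the point $-A'^{\top}\zeta$. The map $A'\mapsto A'^\top\zeta$ sends Lebesgue measure on $\{|A'|\le R\}$ to a measure with density at most $C|\zeta|^{-j}$. Apply Plancherel's theorem in $u$ and in $z$. □

**Definition 2.** Fix $K\ge4$. A *$(\rho,w)$-triple* consists of three axis-parallel cubes $Q_0,Q_1,Q_2\subset\mathbb R^s$ of side $\rho w$ whose centres $c_0,c_1,c_2$ satisfy
$$\rho\le|c_1-c_0|\le2\rho,\qquad|c_2-c_0|\le4\rho,\qquad\operatorname{dist}(c_2,\text{ line }c_0c_1)\ge K\rho w .$$
In particular $w\le1$.

**Lemma 3.** Let $s\ge3$ and $0<\varepsilon<1$. Let $g$ be a bounded Borel function with $|\int_Ig|\ge\lambda>0$. Then $I$ contains a $(\rho,w)$-triple of dyadic cubes, with $\rho,w$ powers of two, such that the mean of $g$ on each cube has absolute value at least $c\lambda\rho^{\varepsilon-s}w^{2-s}$. Here $c=c(s,K,\varepsilon)$.

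**Proof.** Let $Q$ be a dyadic cube with $|\int_Qg|\ge\lambda'>0$, let $0\le\theta<\theta'<s$, and let $N\ge1$. Mark each dyadic subcube of relative side $x$ on which $|\int g|\ge c\lambda'x^{\theta'}$. We claim that, for small $c$, some level $x$ has more than $Nx^{-\theta}$ marked cubes, while every coarser level has at least one.

Indeed, $Q$ is marked, and since $g$ is bounded there is a first level without marked cubes. The maximal unmarked cubes partition $Q$ and have marked parents. If the claim failed, we would get
$$\lambda'\le2^sNc\lambda'\sum_xx^{\theta'-\theta}<\lambda' .$$

Apply the claim to $I$ with $\theta=0$, $\theta'=\varepsilon$ and $N$ large. We obtain cubes $Q',Q''$ of equal side $l$, at distance at least $\sqrt s\,l$, on which $|\int g|\ge c\lambda l^\varepsilon$. Apply the claim to both with $\theta=1$, $\theta'=2$, and take the coarser of the two resulting levels $x$. Say it belongs to $Q''$.

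Choose marked cubes $Q_0\subset Q'$ and $Q_1\subset Q''$ at this level. For large $N$, at most $N/x$ subcubes of $Q''$ at this level have centres within $Kxl$ of the line $c_0c_1$. So there is a marked $Q_2\subset Q''$ farther from the line. Take a power of two with $\rho\le|c_1-c_0|<2\rho$, and put $w=xl/\rho$. Since $\rho\ge l$, the three integrals have absolute value at least $c\lambda l^\varepsilon x^2\ge c\lambda\rho^\varepsilon w^2$. □

**Lemma 4.** Let $1\le\ell<s/2$ and $\beta=(s-2\ell)/2$. Let $g$ be continuous on a closed unit cube $Q\subset\mathbb R^s$ and zero outside it, with $|g|\le C$ and $|\int g|\ge\alpha>0$. For an $\ell$-dimensional subspace $W$ put
$$N(W)=\int_W|\hat g(\zeta)|^2|\zeta|^{s-\ell}d\zeta .$$
The mean of $N$ over the Grassmannian is at most $C$. If $N(W)\le N_0$ and $W^\perp$ lies in no coordinate hyperplane, then there is $\tau\in Q$ such that
$$\Big|\int_{t+W^\perp}g\Big|\ge c\alpha\qquad\text{for }|t-\tau|\le c\alpha^{1/\beta},$$
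where $c$ depends also on $N_0$.

**Proof.** In polar coordinates, the mean of $N$ is a constant multiple of $\|g\|_2^2$.

The function $g_W(t)=\int_{t+W^\perp}g$ on $W$ is continuous, and its Fourier transform is $\hat g|_W$. Its maximum modulus is at least $4c_0\alpha$ for some $c_0>0$. By the Cauchy–Schwarz inequality, the frequencies above $L$ contribute at most $CN_0^{1/2}L^{-\beta}$ to $g_W$. This is at most $c_0\alpha$ for $L=C\alpha^{-1/\beta}$.

The remaining part has supremum norm at least $3c_0\alpha$. By Bernstein's inequality its modulus is at least $2c_0\alpha$ on a ball of radius $c/L$. On that ball $|g_W|\ge c_0\alpha$, so its centre lies in $P_WQ$. □

Next let $(z,A)$ be a bounded random element with bounded density, and let $h$ denote differential entropy. For a subspace $U\subset\mathbb R^s$, represent $A|_U$ in an orthonormal basis and put
$$h(U)=h(A|_U),\qquad H(t,U)=h(z+At,\,A|_U).$$

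**Lemma 5.** (i) Suppose that the projections of $t_1-t_0,\dots,t_k-t_0$ onto $U^\perp$ span a parallelepiped of $k$-volume $J>0$. Let $U'=U+\operatorname{span}(t_i-t_0)$. Then
$$H(t_0,U')\le\sum_{i=0}^kH(t_i,U)-k\,h(U)-d\log J .$$

(ii) If $\pi_i\ge0$ and $\sum\pi_iP_{U_i}\preceq\kappa\,\mathrm{Id}$, then $\kappa h(A)\le\sum\pi_ih(U_i)+C$. Here $C$ depends only on $\kappa$, the dimensions and the bound on $|A|$.

**Proof.** (i) The vector $(z+At_0,\dots,z+At_k,A|_U)$ is a linear image of $(z+At_0,A|_{U'})$ with Jacobian $J^d$. Use subadditivity of entropy conditionally on $A|_U$.

(ii) Add at most $s$ lines, with weights at most $\kappa$, so that the operator inequality becomes an equality. Each added entropy is at most $C$. The geometric Brascamp–Lieb inequality [1] states that, if $\sum\pi_i'P_{E_i}=\mathrm{Id}$ on a Euclidean space, then
$$\int\prod p_i(P_{E_i}x)^{\pi_i'}dx\le1$$
for all probability densities $p_i$ on $E_i$. Apply it to $E_i=\mathbb R^d\otimes U_i$, $\pi_i'=\pi_i/\kappa$ and the marginal densities of $A$. Jensen's inequality then gives $h(A)\le\sum\pi_i'h(U_i)$, as in [3]. □

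For the main estimate we need an integer $\ell\ge3$ with
$$20\ell\le s,\qquad100\,\ell s\le m,\qquad2^\ell\ge8m.\tag{4}$$
Put
$$j=s-\ell,\qquad\eta=2m2^{-\ell}\le\tfrac14,\qquad\mu=\frac{s(j+a)}{j+1}-\eta .$$

**Lemma 6.** Assume (4), and let $K$ be large in terms of $s,\ell$. Fix a $(1,w)$-triple with $c_0=0$, and let $\alpha>0$. Let $\mathcal A$ be the set of $|A|\le R$ for which there is $|z|\le R$ such that the mean of $f(t,z+At)$ on each $Q_i$ has absolute value at least $\alpha$. Then
$$\operatorname{mes}\mathcal A\le C\delta^\mu\alpha^{-m/s}w^{-3m/4}.$$

**Proof.** The set is empty unless $\alpha\le C$. We may therefore assume $\alpha\le1$ and $\operatorname{mes}\mathcal A>0$.

*Step 1: balanced chains of subspaces.* Put $n=\ell-2$ and
$$\pi_0=\tfrac23,\qquad\pi_k=\tfrac13\,2^{-k}\quad(1\le k\le n),\qquad\pi_{n+1}=\tfrac13\,2^{-n}.$$
These weights sum to 1. Let $P=\operatorname{span}(c_1,c_2)$ have orthonormal basis $v_1,v_2$. Let $e_i$, $i\in\mathbb Z/(s-2)$, be an orthonormal basis of $P^\perp$. For each of the $2(s-2)$ indices $\nu=(i,\pm)$ put
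$$u_1=v_1\sin\theta\pm e_{i-1}\cos\theta,\qquad u_2=v_2\sin\theta\pm e_i\cos\theta,\qquad b_k=e_{i+k}\quad(1\le k\le n),$$
where $\theta\in(0,\pi/2)$ is chosen below. Let $W_\nu$ be the span of these $\ell$ orthonormal vectors, and form the chain
$$U_0=W_\nu^\perp,\qquad U_1=U_0+P,\qquad U_{k+1}=U_k+\mathbb Rb_k.\tag{5}$$
It ends at $U_{n+1}=\mathbb R^s$. Since $U_1=U_0\oplus\operatorname{span}(u_1,u_2)$,
$$\sum_{k=0}^{n+1}\pi_kP_{U_k}=\mathrm{Id}-\tfrac23(u_1u_1^\top+u_2u_2^\top)-\sum_{k=1}^n(\pi_0+\dots+\pi_k)b_kb_k^\top.\tag{6}$$
The trace of this operator is $j+1-\pi_{n+1}$. Its average over $\nu$ has no cross terms, is scalar on $P^\perp$, and equals $1-\frac23\sin^2\theta$ on $P$. Choose $\theta$ so that the last number is $(j+1-\pi_{n+1})/s$. By the trace, the average is then this multiple of $\mathrm{Id}$.

Put $\kappa=(j+1)/s\ge19/20$. By continuity there is $\varepsilon_0(s,\ell)>0$ with the following property. If, for each $\nu$, the spaces $W_\nu$ and $P$ in (5) are replaced by subspaces $W_\nu'$ and $P_\nu'$ within $\varepsilon_0$ of them, then:

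- the average of $\sum\pi_kP_{U_k}$ is still $\preceq\kappa\,\mathrm{Id}$;
- $\operatorname{dist}(b_k,U_k)\ge\frac12$;
- projection onto $W_\nu'$ multiplies areas in $P'_\nu$ by at least $c$.

Take $K$ so large that, for any $\tau_i\in\overline{Q_i}$, the vectors $\tau_1-\tau_0$ and $\tau_2-\tau_0$ span a plane within $\varepsilon_0$ of $P$ and a parallelogram of area at least $w$.

*Step 2: fixing the configuration.* For $A\in\mathcal A$ choose $z(A)$ measurably from a fine finite net, so that the three means have absolute value at least $\alpha/2$. Apply Lemma 4 to the three functions $1_{Q_i}(t)f(t,z(A)+At)$, rescaled to a unit cube.

Choose each $W_\nu'$ at random within $\varepsilon_0$ of $W_\nu$. By the inequalities of Markov and the theorem of Fubini, one choice satisfies all $6(s-2)$ hypotheses of Lemma 4, with $N_0=C$, on at least half of $\mathcal A$. Fix it. For these $A$ we obtain points $\tau_i^\nu\in\overline{Q_i}$ such that
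$$\Big|\int_{t+W_\nu'^\perp}1_{Q_i}(u)f(u,z(A)+Au)\,du\Big|\ge c\alpha w^j\qquad\text{for }|t-\tau_i^\nu|\le nr,\tag{7}$$
where $r=cw\alpha^{1/\beta}$.

Only the projection of $\tau_i^\nu$ onto $W_\nu'$ matters. After halving $r$, we can thus take each $\tau_i^\nu$ from a fixed subset of $\overline{Q_i}$ with at most $C\alpha^{-\ell/\beta}$ points. Since $\beta\ge0.45s$, the same points $\tau_i^\nu$ serve for all $A$ in a set $\mathcal A'$ with
$$\operatorname{mes}\mathcal A'\ge c\alpha^{6s\ell/\beta}\operatorname{mes}\mathcal A\ge c\alpha^{14\ell}\operatorname{mes}\mathcal A.\tag{8}$$
From now on, (5) is formed with $W_\nu'$ and $P_\nu'=\operatorname{span}(\tau_1^\nu-\tau_0^\nu,\tau_2^\nu-\tau_0^\nu)$.

*Step 3: entropy along one chain.* Let $A$ be uniform on $\mathcal A'$. Let $z=z(A)+\tilde z$, where $\tilde z$ is independent and uniform on the ball of radius $\sigma=c\alpha\delta$. Since $|\nabla_zf|\le C/\delta$, inequality (7) persists for $z$ with a smaller constant.

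Fix $\nu$ and omit it from the notation. For $|t-\tau_i|\le nr$, the vector $(z+At,A|_{U_0})$ lies in a bounded set on which the transform of Lemma 2 satisfies $|T|\ge c\alpha w^j$. Chebyshev's inequality bounds the measure of this set. Hence
$$H(t,U_0)\le H_0:=\log\big(C\delta^{j+a}\alpha^{-2}w^{-2j}\big).$$

For $1\le k\le n+1$, let $H_k$ be the supremum of $H(t,U_k)$ over $|t-\tau_0|\le(n+1-k)r$. Lemma 5(i), for the three points $t+\tau_i-\tau_0$, gives
$$H_1\le3H_0-2h(U_0)+d\log(1/w)+C.\tag{9}$$
For the two points $t$ and $t+rb_k$ it gives
$$H_{k+1}\le2H_k-h(U_k)+d\log(2/r)\qquad(1\le k\le n).\tag{10}$$
Also $H_{n+1}=h(A)+d\log\sigma+O(1)$. Multiply (9) by $\frac13$ and (10) by $\pi_k$, and add:
$$\sum_{k=0}^{n+1}\pi_kh(U_k)\le H_0+\frac d3\log\frac1{wr}+\pi_{n+1}d\log\frac1\sigma+C.\tag{11}$$

*Step 4: averaging.* Average (11) over $\nu$ and apply Lemma 5(ii). Use $h(A)=\log\operatorname{mes}\mathcal A'$, inequality (8), and $\pi_{n+1}d/\kappa\le\eta$. We obtain $\operatorname{mes}\mathcal A\le C\delta^\mu\alpha^{-E}w^{-E'}$, where by (4)
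$$E=14\ell+\frac{20}{19}\Big(2+\frac d{3\beta}\Big)+\eta\le15\ell+0.78\,\frac ms\le\frac ms,$$
$$E'=\frac{20}{19}\Big(2j+\frac{2d}3\Big)\le\frac{3m}4 .\qquad\square$$

### 3. ASSERTIONS

**Theorem 1.** Under (4), estimate (3) holds for every $0<\gamma<s\mu/(m+\mu-a)$.

**Proof.** Put $q=\mu/\gamma$, so that $q>m/s>1$. Choose $\varepsilon\in(0,1)$ with $q(s-\varepsilon)>m+\mu-a$. We prove
$$\operatorname{mes}\{|A|\le R:M_\delta(A)\ge\lambda\}\le C\delta^\mu\lambda^{-q}.\tag{12}$$
Integration in $\lambda$ then gives (3).

If $\lambda\le C_1\delta^{s-\varepsilon}$, the right side of (12) is bounded below and there is nothing to prove. Otherwise, for each $A$ in the set, Lemma 3 gives $|z|\le R$ and a dyadic $(\rho,w)$-triple on which the means of $f(t,z+At)$ have absolute value at least
$$\alpha=c\lambda\rho^{\varepsilon-s}w^{2-s}.$$
Since $\alpha\le C$, a large $C_1$ forces $\rho\ge\delta$. Choose $z_0\in\rho\mathbb Z^d$ within $\rho\sqrt d$ of $z+Ac_0$, and put $y_0=(c_0,z_0)$.

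Fix the triple and $z_0$. Only the values of $\varphi$ within $C\rho$ of $y_0$ are involved. Let $\omega=\omega(y_0,C\rho)$, with optimal affine function $L$. If $\omega=0$, no $A$ occurs. Otherwise extend
$$y\mapsto(\varphi-L)(y_0+\rho y)/(\rho\omega)$$
from the ball $|y|\le C$ by (2). At scale $\delta/\rho$, and with $\chi$ rescaled, this function produces $f(y_0+\rho y)/\omega$ in place of $f$. Lemma 6 therefore applies with $\alpha/\omega$, and its set is empty unless $\alpha/\omega\le C$. As $q>m/s$ and $\omega^q\le\omega$, the matrices belonging to this triple and this $z_0$ have measure at most
$$C(\delta/\rho)^\mu\alpha^{-q}w^{-3m/4}\,\omega(y_0,C\rho).$$

For fixed $\rho,w$, at most $Cw^{-3s}$ choices of the triple and $z_0$ put $y_0$ in a given lattice cube of side $\rho$. For every $y$ in that cube, $\omega(y_0,C\rho)\le\omega(y,C'\rho)$. By Lemma 1, the sum of $\omega(y_0,C\rho)$ over all choices is at most $Cw^{-3s}\rho^{a-m}$. The left side of (12) is thus at most
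$$C\delta^\mu\lambda^{-q}\sum_{\rho\le\sqrt s}\ \sum_{w\le1}\rho^{\,q(s-\varepsilon)-\mu-m+a}\,w^{\,q(s-2)-3s-3m/4},$$
with $\rho,w$ running over powers of two. Both exponents are positive, because $q>m/s$, $s\ge60$ and $m\ge300s$. □

The next estimate is weaker, but it applies in small dimensions.

**Theorem 2.** Let $a=1$ and $s=j+\ell$, with $j\ge1$ and $1\le\ell<d$. Then (3) holds with
$$\gamma=\frac{(j+1)(\ell+1)-d}{d+\ell+1}.\tag{13}$$

**Proof.** Put $q=d+\ell+1$ and $p=q/(\ell+1)\ge2$. Split $t=(t',t'')\in\mathbb R^j\times\mathbb R^\ell$, and correspondingly $I=I'\times I''$ and $A=(A',A'')$. Let
$$T_{A'}(t'',z)=\int_{I'}f(t',t'',z+A't')\,dt' .$$
All norms below are taken over suitable bounded sets. Since $|T_{A'}|\le C$, Lemma 2 gives $\int\|T_{A'}\|_p^p\,dA'\le C\delta^{j+1}$.

By the theorem of Drury and Christ [6], [4], integration over affine $\ell$-planes maps $L^p(\mathbb R^{d+\ell})$ boundedly into $L^q$ of the space of such planes. Hence $J(z,A)=\int_If(t,z+At)\,dt$ satisfies
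$$\|J\|_{L^q(dz\,dA'')}\le C\|T_{A'}\|_p .$$
The same argument applies to $\delta\nabla_zJ$, because derivatives of kernels are kernels. As $q>d$, Sobolev's inequality on balls of radius $\delta$ gives
$$M_\delta(A)\le C\delta^{-d/q}\big(\|J\|_{L^q(dz)}+\delta\|\nabla_zJ\|_{L^q(dz)}\big).$$
Hölder's inequality now yields (3) with $\gamma=(j+1)/p-d/q$. □

The small loss $\eta$ in Theorem 1 disappears under the *Kakeya maximal estimate* in $\mathbb R^{d+1}$. This estimate says that the maximal average over unit tubes of radius $\sigma$ maps $L^{d+1}(\mathbb R^{d+1})$ to $L^{d+1}(S^d)$ with norm at most $C_\varepsilon\sigma^{-\varepsilon}$, for every $\varepsilon>0$. According to [11], a proof in all dimensions has been announced in a preprint of OpenAI. We treat it as a hypothesis, and use it only where this is stated.

**Theorem 3.** Assume the Kakeya maximal estimate in $\mathbb R^{d+1}$. If $a=1$, $s\ge60$ and $m\ge300s$, then (3) holds for every $0<\gamma<\gamma_*$.

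**Proof.** Repeat the proof of Lemma 6 with $\ell=3$ and weights $(\pi_0,\pi_1,\pi_2)=(\frac23,0,\frac13)$. The trace in (6) is now $j+1$. Choose $\theta$ accordingly, and take $\kappa=(j+1)/s+\varepsilon$.

To replace (10), condition on $A|_{U_1}$ and put $v=rAb_1$. For $0\le x\le1$, let $g(x,\cdot)^{d+1}$ be the conditional density of $z+A\tau_0+xv$. Then $\int g^{d+1}=1$. Put
$$g^*(v)=\sup_{z'}\int_0^1\mathsf E_{\tilde z}\,g(x,z'+\tilde z+xv)\,dx .$$
The hypothesis gives $\int_{|v|\le C}(g^*)^{d+1}\le C\sigma^{-\varepsilon}$. Two applications of Jensen's inequality give, conditionally,
$$-\int_0^1h(z+A\tau_0+xv)\,dx\le\mathsf E\log g^*(v)^{d+1}\le-h(v)+\log(C\sigma^{-\varepsilon}).$$
Averaging over the condition, we obtain
$$H_1\ge h(A)-d\log(1/r)-\varepsilon\log(1/\sigma)-C .$$
Together with (9), this is (11) for the new weights, with $\varepsilon$ in place of $\pi_{n+1}d$. Step 4 and the proof of Theorem 1 now apply with $\mu$ arbitrarily close to $s$. □

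## III. Stochastic Models

### 1. FORMULATION OF THE TWO-STAGE PROBLEM

Let $\varphi$ be given by (1) and finite on $\mathbb R^m$, that is, let the recourse be complete. Let $\xi$ have a density $p\in C_c^\infty(\mathbb R^s)$. For a first-stage decision $u$, the parameter is $b(u)+B\xi$. The problem is to maximize $\Phi_B(b(u))$, where
$$\Phi_B(y)=\int\varphi(y+B\tau)p(\tau)\,d\tau .$$
If $b$ is smooth, the smoothness of $\Phi_B$ passes to the objective. "Almost every $B$" refers to Lebesgue measure, and the exceptional set may depend on $\varphi$.

**Definition 3.** For an integer $k\ge1$ and $k-1<\gamma\le k$, the class $\mathcal H^{1+\gamma}$ consists of the functions whose derivatives of order $k$ are locally Hölder with exponent $\gamma-k+1$. In particular, $\mathcal H^2$ means a locally Lipschitz gradient.

For almost every $B$, the block $B_1$ formed by the first $s$ rows is invertible. Let $B_2$ be the remaining block, let $A=B_2B_1^{-1}$, and let $\tilde p$ be the density of $B_1\xi$. Then
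$$\Phi_B(t_0,z_0)=\int\varphi(t,z_0-At_0+At)\,\tilde p(t-t_0)\,dt.\tag{14}$$
A null set of matrices $A$ corresponds to a null set of matrices $B$.

### 2. DIFFERENTIABILITY OF THE FUNCTION $\Phi_B$

**Theorem 4.** In each of the following cases, for almost every $B$ we have $\Phi_B\in\mathcal H^{1+\gamma}$ for all $0<\gamma<\bar\gamma$.

1. $\varphi$ is concave, (4) holds, and $\bar\gamma=\gamma_*-2s2^{-\ell}$.
2. $\varphi$ is locally Lipschitz, (4) holds, and $\bar\gamma=s(s-\frac32)/(m+s-\frac32)$.
3. $\varphi$ is concave, $j,\ell$ are as in Theorem 2, and $\bar\gamma$ is given by (13).
4. $\varphi$ is concave, the hypotheses of Theorem 3 hold (including the Kakeya estimate), and $\bar\gamma=\gamma_*$.

**Proof.** In case 1 we have $\mu=s-\eta$, and in case 2 we have $\mu\ge s-\frac32$. So in every case Theorems 1–3 give (3) for all positive exponents below $\bar\gamma$. Fix $0<\gamma<\gamma'<\bar\gamma$.

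By countable exhaustion, we may fix an integer $R$ and consider only
$$|A|\le R,\qquad|t_0|<R/2,\qquad|z_0-At_0|<R,\qquad\operatorname{supp}\tilde p\subset\{|t|\le R/2\}.$$
By (2) and a normalization, we may assume that $\varphi$ has Lipschitz constant at most 1. Expanding $\tilde p$ in a Fourier series of period $4R$ turns (14) into
$$\Phi_B(t_0,z_0)=\sum_{k\in\mathbb Z^s}\hat p_k\,e^{-i\pi k\cdot t_0/2R}\,G_k(A,z_0-At_0),$$
$$G_k(A,z)=\int_{[-R,R]^s}e^{i\pi k\cdot t/2R}\varphi(t,z+At)\,dt .$$
The coefficients $\hat p_k$ decrease faster than any power of $|k|$.

Let $\|\cdot\|$ be the Hölder norm of order $1+\gamma$ on $\{|z|\le R\}$. It suffices to prove that $\int_{|A|\le R}\|G_k(A,\cdot)\|\,dA\le C$ uniformly in $k$. For then $\sum(1+|k|)^{-s-1}\|G_k(A,\cdot)\|$ is finite for almost every $A$, and the series for $\Phi_B$ converges in the required class.

Choose a radial $\phi\in C_c^\infty(\mathbb R^d)$ with $\hat\phi=1+O(|\zeta|^{2s+2})$. A suitable combination of dilates of one bump function will do. Write $\phi_\delta=\delta^{-d}\phi(\cdot/\delta)$. By the Paley–Wiener theorem, $\psi=\phi-\phi_2$ is a kernel. We have
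$$G_k=G_k*\phi+\sum_{\delta=1/2,\,1/4,\,\dots}G_k*\psi_\delta ,$$
and the first term is harmless.

Split $[-R,R]^s$ into unit cubes, and the exponential into its real and imaginary parts. Apply (3) to the derivatives of $\psi$. The supremum norm of $\nabla^i(G_k*\psi_\delta)$ then has integral at most $C\delta^{1+\gamma'-i}$. Interpolating between consecutive derivatives gives
$$\int_{|A|\le R}\|G_k*\psi_\delta\|\,dA\le C\delta^{\gamma'-\gamma},$$
which is summable. □

The exponent $\gamma_*$ cannot be attained.

**Theorem 5.** Let $1\le s\le m-2$, and fix the density $p$. There is a program (1) with $X=\mathbb R$, objective $x$ and two concave $C^2$ constraints such that $\Phi_B\notin\mathcal H^{1+\gamma_*}$ for almost every $B$.

The program is constructed in Section 3. To draw the consequences, say that *$s$ factors suffice for* a class if, for every finite concave $\varphi$ on $\mathbb R^m$, the function $\Phi_B$ belongs to that class for almost every $B$. Adding dummy parameters shows that sufficiency for some $m$ implies sufficiency for all smaller $m$.

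**Corollary 1.** Let $k\ge1$, and let $s$ be so large that $100\lceil\log_2(2s^3)\rceil\le s/k-1$. Then the following are equivalent:

- (a) $k(m+s-1)<s^2$;
- (b) $s$ factors suffice for $C^{k+1}$;
- (c) $s$ factors suffice for $\mathcal H^{k+1}$.

In particular, for $s\ge4000$, a continuous Hessian and a locally Lipschitz gradient are each guaranteed exactly when $m\le s(s-1)$.

**Proof.** Clearly (b) implies (c). If (a) fails, then $\gamma_*\le k$ and $m\ge s+2$, so Theorem 5 shows that (c) fails.

Assume (a). We may take $m$ to be the largest integer satisfying it, so that $s^2/k-s\le m<s^2$. Then (4) holds with $\ell=\lceil\log_2(2s^3)\rceil$. Moreover,
$$\gamma_*-k\ge\frac1{m+s-1}>\frac1{s^2}\ge2s2^{-\ell}.$$
Case 1 of Theorem 4 gives (b). For $k=1$, the condition on $s$ holds whenever $s\ge4000$. □

**Corollary 2.** Let $s\ge4000$ and $m\le(s-1)(s-2)$. For every locally Lipschitz $\varphi$, concave or not, $\Phi_B\in C^2$ for almost every $B$.

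**Proof.** Take $m=(s-1)(s-2)$ and the same $\ell$. Then (4) holds, and $\bar\gamma>1$ in case 2 of Theorem 4. □

**Corollary 3.** Let $s_*(m)$ be the least number of factors that suffice for $C^2$. For every $m\ge3$,
$$\sqrt m<s_*(m)\le\lceil\sqrt{8m}\,\rceil .$$
For $m\ge1.6\cdot10^7$,
$$s_*(m)=\Big\lceil\tfrac12+\sqrt{m+\tfrac14}\,\Big\rceil .$$

**Proof.** The lower bound follows from Theorem 5. The exact value follows from Theorem 5 and Corollary 1.

For the upper bound, let $s=\lceil\sqrt{8m}\rceil$, $j=\lceil(s+1)/2\rceil\ge3$ and $\ell=s-j$. Then $j(\ell+1)\ge s^2/4>2d$. If $d\le\ell$, increase $m$ until $d=\ell+1$; the inequality $j(\ell+1)>2d$ still holds. It says that (13) exceeds 1, so case 3 of Theorem 4 applies. □

**Remark.** Under the Kakeya maximal estimate in $\mathbb R^{m-s+1}$, Theorems 4 and 5 also give the exact Hölder exponent. For $s\ge60$, $m\ge300s$ and $\gamma>0$, $s$ factors then suffice for $\mathcal H^{1+\gamma}$ if and only if $\gamma<\gamma_*$.

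### 3. AN EXAMPLE

We now prove Theorem 5. The kink will have nearly flat pieces at all scales, with slopes that approximate every vector of $\mathbb R^s$. Write $y=(y',y_m)$, and let $t$ denote the first $s$ coordinates of $y'\in\mathbb R^{m-1}$.

*The cubes.* We construct generations of cubes $Q\subset\mathbb R^{m-1}$. Each $Q$ is paired with a half-open cube $L_Q\subset\mathbb R^s$ with centre $\zeta_Q$. In generation 1, for each $\zeta\in\mathbb Z^s$, the cubes $Q$ and $L_Q$ are the unit cubes centred at $(\zeta,0)$ and $\zeta$.

The *core* of a cube of generation $i$ is the concentric cube shrunk by the factor $1-2^{-i}$. To obtain generation $i\ge2$, take each $Q$ of generation $i-1$. Split its core into $i^{s(m-1)}$ equal cubes, split $L_Q$ into the same number of equal cubes, and pair the pieces arbitrarily. In generation $i$, the cubes $Q$ and $L_Q$ have respective sides
$$\rho_i\asymp(i!)^{-s},\qquad\theta_i=(i!)^{-(m-1)},$$
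and the cubes $L_Q$ partition $\mathbb R^s$. The definition of $\gamma_*$ gives
$$(\theta_i\rho_i)^{\gamma_*}\asymp\rho_i^s.\tag{15}$$

*The program.* For $Q$ of generation $i$, let $c_Q$ be its centre, $t_Q$ the first $s$ coordinates of $c_Q$, and $\hat Q$ its parent. For $i=1$ put $\zeta_{\hat Q}=0$ and $\theta_0=1$. Let $\chi_Q$ be a smooth cutoff supported inside $Q$ and equal to 1 on its core, with $|\nabla^k\chi_Q|\le C(2^i/\rho_i)^k$ for $k\le2$. Let $v_Q$ be independent random variables, uniform on $[0,1]$, and put
$$S(y')=\sum_{i\ge1}\ \sum_{Q\text{ of generation }i}\chi_Q(y')\big[(\zeta_Q-\zeta_{\hat Q})\cdot(t-t_Q)+v_Q\theta_{i-1}\rho_i\big].$$
For $i\ge2$, the $i$-th inner sum has $C^2$ norm at most
$$C4^i\theta_{i-1}/\rho_i\le C4^ii^{m-1}(i!)^{s-m+1}.$$
This is summable because $s\le m-2$. So $S\in C^2$, with local bounds independent of the $v_Q$.

Let $\Gamma(y')$ be a smooth convex increasing function of $|y'|^2$ that grows so fast that $\Gamma+S$ is always convex. Consider
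$$\varphi(y)=\max\{x:\ -x-y_m-\Gamma(y')\ge0,\ \ -x-S(y')-\Gamma(y')\ge0\}.$$
Both constraints are concave and of class $C^2$. Up to a function affine in $y_m$, we have $\varphi(y)=-\frac12|y_m-S(y')|$.

*Approximation of the slope.* Fix $B$. Let $\zeta$ be the last row of $A$, and let $A'$ consist of the other rows. After a translation of $y$ we may assume $\tilde p(0)>0$. Let $Q_i$ be the cube of generation $i$ with $\zeta\in L_{Q_i}$, and put
$$\varepsilon_i=|\zeta-\zeta_{Q_i}|/\theta_i+\rho_{i+1}/\rho_i .$$
For each $\varepsilon>0$, the points within $\varepsilon\theta_i$ of $\zeta_Q$ fill a fixed proportion of every $L_Q$. By Lebesgue's density theorem, $\liminf\varepsilon_i=0$ for almost every $\zeta$. Assume this, and let $i$ run through a sequence along which $\varepsilon_i\to0$. Write $Q=Q_i$ and $\delta=\varepsilon_i^{1/2}\theta_i\rho_i$.

Let $g_Q$ be the sum, at $c_Q$, of the terms of $S$ that belong to $Q$ and its ancestors. On the core of $Q$,
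$$S(y')=g_Q+\zeta_Q\cdot(t-t_Q)+O(\theta_i\rho_{i+1}).$$
The convex set $\Sigma=\{t:c_Q+(t,A't)\in Q\}$ has measure $c(A')\rho_i^s$, and the core corresponds to $(1-2^{-i})\Sigma$. On this smaller set,
$$g_Q+\zeta\cdot t-S(c_Q+(t,A't))=O(\varepsilon_i\theta_i\rho_i)=o(\delta).\tag{16}$$

*Failure of smoothness.* Fix an integer $N>1+\gamma_*$. Let $D_\delta$ be the centred difference of order $2N$ and step $\delta$ in $y_m$. Then $D_\delta|y_m|=\delta\,\Theta(y_m/\delta)$, where $\Theta$ is continuous and vanishes outside $[-N,N]$. The formula $|x|=\pi^{-1}\int(1-\cos xu)u^{-2}du$ shows that
$$|\Theta(0)|=\pi^{-1}\int\big(2\sin(u/2)\big)^{2N}u^{-2}du>0 .$$
Furthermore,
$$D_\delta\Phi_B(y)=-\frac\delta2\int\Theta\Big(\frac{y_m+\zeta\cdot t-S(y'+(t,A't))}\delta\Big)\tilde p(t)\,dt.\tag{17}$$

Change $v_Q$ by at least $2N\varepsilon_i^{1/2}$, and keep all other variables fixed. This alters $S$ only on $Q$, and shifts it on the core by a constant of size at least $2N\delta$. Evaluate (17) before and after the change, at the same point $y=(c_Q,g_Q)$.

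Outside $\Sigma$ the two integrands agree. By (16), on $(1-2^{-i})\Sigma$ the first tends uniformly to $\Theta(0)\tilde p(0)$, and the second vanishes for large $i$. The rest of $\Sigma$ has relative measure $o(1)$. Hence, for large $i$, the two values of (17) differ by at least $c\delta\rho_i^s$, uniformly in all the random variables. By (15),
$$\delta^{1+\gamma_*}=o(\delta\rho_i^s).$$

All the points $(c_Q,g_Q)$ lie in a bounded set $Y$ that does not depend on $i$ or on the random variables. For a fixed $L$, consider the event
$$|D_\delta\Phi_B(y)|\le L\delta^{1+\gamma_*}\qquad\text{for all }y\in Y\text{ and }0<\delta\le1 .$$
For large $i$, it cannot hold both before and after the change. So, given the other variables, it confines $v_Q$ to a set of diameter at most $2N\varepsilon_i^{1/2}$. Its probability is therefore zero.

Membership in $\mathcal H^{1+\gamma_*}$ implies this event for some integer $L$. Thus, for almost every $B$, we have $\Phi_B\notin\mathcal H^{1+\gamma_*}$ almost surely. By Fubini's theorem, almost every choice of the $v_Q$ gives a program for which this happens for almost every $B$. □
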